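# Optimal annuitization and aging with labor income: exact criteria for deterministic and lognormal mortality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many retirees keep working, and so postpone the purchase of an annuity through years in which their mortality rises steeply. We ask whether a retiree who would accept a given annuity income today would also accept it when older or in worse health. The retiree consumes, invests, works and annuitizes once. She cannot borrow against wages, has no bequest motive and discounts at the riskless rate $r$. Her wage and capacity to work do not improve with age, and the annuity price $a$ reflects her own force of mortality $\delta$. Let $\theta$ be the Sharpe ratio and let $\gamma>1$. For a continuous deterministic force of mortality, the answer is yes for all retirees with relative risk aversion at most $\gamma$ if and only if $a(\delta-\theta^2/(2\gamma))$ is nondecreasing in age. Under the Gompertz law no bound on risk aversion is needed. When $\log\delta$ is an unhedgeable Brownian motion with drift $\nu\ge0$ and variance rate $0<s^2\le2r$, the answer is yes if and only if $(\gamma+1)s^2/2\le r+\nu+\theta^2/(2\gamma)$. The proofs use a change of time and a coupling in which the younger retiree imitates the older one.

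**Keywords:** Stochastic control; Optimal stopping; Annuitization; Labor income; Stochastic mortality; Coupling.

**Mathematics Subject Classification (2020):** Primary: 91G05, 93E20; Secondary: 60G40, 91B16.

## 1 Introduction

Work after the usual retirement age is common. The figures collected by Gao, Hyndman, Pirvu and Jevtić [6] put labor participation at ages 65 and over, in 2020, at 13.8% in Canada and 35.5% in Korea. Mortality changes quickly at these ages. In the Gompertz table used in [10], its force rises from 0.008 at age 65 to 0.113 at age 90. A retiree who works and defers annuitization therefore faces a changing decision. Age shortens her horizon, raises the annuity payout, and leaves less time to earn wages and the equity premium.

In this paper we determine when the net effect favors annuitization. Our starting point is the model of [6], which combines consumption, investment, capped labor and a single annuity purchase. There the force of mortality and the payout rate are constant. The computed threshold changes little with the mortality rate, and the authors suggest that variation in mortality can be neglected. Birungi and Hyndman [1] allow both quantities to vary with age and study benchmarks in which they are frozen. They note that the combined effect of the two changes on the stopping decision has not been established.

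Earlier results rely on particular preferences. Stabile [15] and Gerrard, Højgaard and Vigna [7] solve models with constant mortality. Milevsky and Young [12] allow age-dependent mortality, with one power utility and no labor, so that wealth factors out. With fair pricing and increasing mortality, their retiree annuitizes when $\delta$ reaches $\theta^2/(2\gamma)$. Hainaut and Deelstra [9] and De Angelis and Stabile [4] treat risk-neutral investors. In [4], with fees and subjective mortality, the boundary can be non-monotone in age. Buttarazzi, De Angelis and Stabile [3] add health shocks to the risk-neutral model. Ferrari and Zhu [5] compare mortality levels in a retirement problem with power utility and no annuities. Huang, Milevsky and Salisbury [10] study consumption under lognormal mortality, also without annuities. Brugiavini [2] shows that the prospect of news about survival is a reason to buy annuities early.

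Our contribution is a pair of necessary and sufficient conditions, each valid for a whole class of preferences and labor opportunities. We compare retirees whose wealth buys the same annuity income. We assume nonnegative wealth, no bequest or deadline, discounting at the riskless rate, labor opportunities that do not improve with age, and fair pricing up to a constant loading. Theorem 3.4 settles the question for every continuous deterministic force of mortality. Theorem 3.6 settles it for lognormal mortality with $\nu\ge0$ and $0<s^2\le2r$. In that model the market is incomplete, and the answer changes at an explicit level of risk aversion. Both results rest on a sufficient condition for one-dimensional mortality diffusions, Theorem 3.2. None of them requires concave utility, a smooth value function, a threshold rule or the existence of an optimal plan.

Three ingredients have precedents. The expression $a(\delta-\theta^2/(2\gamma))$ appears, up to sign, in the first-order condition for power utility in [12, equation (16)]. Our change of measure is a version of the annuity measure used to price annuity options [13]. Without discounting, the monotonicity of $\delta a$ is studied by Goldstein and Wachter [8], whose argument we adapt in Corollary 4.1.

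## 2 Economic background

The market has an interest rate $r>0$ and a stock with drift $\mu\ge r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Put $\theta=(\mu-r)/\sigma$. The force of mortality is $\delta(\xi_t)\ge0$, where the observed state $\xi$ is of one of two kinds.

- **(D) Life table.** The state is age, $\xi_t=\xi_0+t\in[0,\infty)$, and $\delta$ is continuous. We put $f=1$ and $s=0$.
- **(S) Stochastic mortality.** The state is a biological age in $\mathbb R$, which solves $d\xi_t=f(\xi_t)dt+s(\xi_t)dW_t$ without explosion. The Brownian motion $W$ is independent of $B$, the functions $f,s,\delta$ are locally Lipschitz, and $s>0$.

Write $\Lambda_t=\int_0^t\delta(\xi_v)dv$. The price of a unit life annuity is
$$a(\xi)=\mathbb E_\xi\int_0^\infty e^{-rt-\Lambda_t}dt\in(0,1/r].$$
It is $C^1$ in case (D) and $C^2$ in case (S), and it solves the Feynman–Kac equation
$$\tfrac12s^2a''+fa'-(r+\delta)a+1=0.\tag{2.1}$$

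**Definition 2.1 (Retiree).** A retiree has a wage $w(\xi)\ge0$ and a labor cap $\bar b(\xi)\in[0,b_0]$, both nonincreasing in $\xi$. She has utility $U_1(c,b)$ of consumption and labor, and utility $U_2(c)$ of annuity income. These are finite and continuous for $c>0$ and $b\in[0,b_0]$, nondecreasing in $c$, and extended to $c=0$ by their limits.

The class of all retirees is $\mathcal P_\infty$. For $1<\gamma<\infty$, the class $\mathcal P_\gamma$ consists of those for whom $U_2$ and every $U_1(\cdot,b)$ are convex functions of $c^{1-\gamma}$.

For a smooth utility with $U'>0$, the last condition says that $-cU''/U'\le\gamma$. The Cobb–Douglas retiree of [6], with labor cap below one, belongs to $\mathcal P_\gamma$ for $\gamma=\max\{1+\alpha(p_1-1),p_2\}$. A constant proportional loading on the annuity can be absorbed into $U_2$.

With an amount $\pi_t$ in the stock, wealth follows
$$dX_t=\big(rX_t+\pi_t(\mu-r)-c_t+w(\xi_t)b_t\big)dt+\sigma\pi_tdB_t.$$
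At the annuitization time $\tau$, work ends and all wealth is converted into the income $X_\tau/a(\xi_\tau)$. With the time of death integrated out, the objective is
$$\mathbb E\left[\int_0^\tau e^{-rt-\Lambda_t}U_1(c_t,b_t)dt+\mathbf 1_{\{\tau<\infty\}}e^{-r\tau-\Lambda_\tau}a(\xi_\tau)U_2\Big(\frac{X_\tau}{a(\xi_\tau)}\Big)\right].\tag{2.2}$$

**Definition 2.2 (Admissible plan).** We use the weak formulation. A plan consists of a filtered probability space with a two-dimensional Brownian motion $(B,W)$, a stopping time $\tau\in[0,\infty]$, and progressively measurable controls such that:

1. $c_t\ge0$, $0\le b_t\le\bar b(\xi_t)$ and $X_t\ge0$ up to time $\tau$;
2. $\int_0^{t\wedge\tau}(c_v+\pi_v^2)dv<\infty$ almost surely for every $t$;
3. the expectation (2.2) is finite when $U_1,U_2$ are replaced by their negative parts.

Let $V(x,\xi)$ be the supremum of (2.2) over plans starting from $(x,\xi)$. We record the annuitization region in units of income:
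$$\mathcal S(\xi)=\{z>0:\ V(za(\xi),\xi)=a(\xi)U_2(z)\}.$$
Thus $z\in\mathcal S(\xi)$ means that immediate annuitization is optimal when wealth buys the income $z$. The critical wealth level is $x^*(\xi)=a(\xi)\inf\mathcal S(\xi)$, with $\inf\emptyset=\infty$.

**Definition 2.3.** *Aging favors annuitization in $\mathcal P_\gamma$* if, for every retiree in that class, $\mathcal S(\xi)\subseteq\mathcal S(\tilde\xi)$ whenever $\xi\le\tilde\xi$.

## 3 The optimization problem and coupling approach

We first change time and units so that the objective no longer depends on mortality. We then compare retirees of different ages by a coupling. Finally, we use retirees with power utility to show that the resulting conditions are necessary.

### 3.1 The annuity clock

Measure time by $u=\int_0^tdv/a(\xi_v)$ and wealth by $Z=X/a(\xi)$. Define
$$m=\delta a,\qquad\Sigma=-\frac{sa'}{\sqrt a}.$$

**Lemma 3.1 (Annuity clock).** *We have $V(x,\xi)=a(\xi)F(x/a(\xi),\xi)$, where*
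$$F(z,\xi)=\sup\mathbb E\left[\int_0^\tau e^{-u}U_1(c_u,b_u)du+\mathbf 1_{\{\tau<\infty\}}e^{-\tau}U_2(Z_\tau)\right].\tag{3.1}$$
*The supremum is over plans $(c,b,\varphi,\tau)$, admissible as in Definition 2.2, for the system*
$$d\xi_u=(af+s^2a')du+s\sqrt a\,dW_u,\qquad\xi_0=\xi,\tag{3.2}$$
$$dZ_u=Z_u\big[(1-m)du+\Sigma\,dW_u\big]+(wb_u-c_u)du+\varphi_u\big(\theta\sqrt a\,du+dB_u\big),\qquad Z_0=z.\tag{3.3}$$
*The coefficients are evaluated at $\xi_u$, and (3.2) does not explode. In particular, $\mathcal S(\xi)=\{z>0:F(z,\xi)=U_2(z)\}$.*

Proof: see Appendix A.1.

On this clock, mortality acts on wealth in three ways. The forgone mortality credit is a tax at rate $m$. The Sharpe ratio is $\theta\sqrt a$. News about health moves the annuity price and adds an unhedgeable risk $\Sigma$. We combine these effects in the indices
$$\Gamma^0_\gamma=m-\frac{\theta^2a}{2\gamma},\qquad\Gamma_\gamma=\Gamma_\gamma^0+\frac\gamma2\Sigma^2=a\left[\delta+\frac\gamma2\Big(\frac{sa'}{a}\Big)^2-\frac{\theta^2}{2\gamma}\right].$$
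In case (D) they coincide, and we also set $\Gamma_\infty=\Gamma^0_\infty=m$.

### 3.2 Comparison and exact criteria

**Theorem 3.2 (Comparison).** *Let $1<\gamma<\infty$, or let $\gamma=\infty$ in case (D). Suppose that $a$ is nonincreasing, with $a'<0$ in case (S), and that $\Gamma_\gamma^0$ and $\Gamma_\gamma$ are nondecreasing. Then $F(z,\cdot)$ is nonincreasing for every retiree in $\mathcal P_\gamma$ and every $z>0$. Consequently, aging favors annuitization in $\mathcal P_\gamma$, and $x^*$ is nonincreasing.*

Proof: see Appendix A.2.

The difficulty is that the younger retiree may face more unhedgeable risk, so she cannot replicate the older retiree's wealth. We couple their health so that the excess risk is driven by a Brownian motion independent of the older retiree's entire plan. The lower tax and the higher Sharpe ratio then compensate for that risk.

For the converse, fix $1<\gamma<\infty$ and put $q=1-1/\gamma$. For $L<1/q$, the *power retiree of level $L$* is given by
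$$w=\bar b=0,\qquad U_2(c)=\frac{c^{1-\gamma}}{1-\gamma},\qquad U_1=\kappa^\gamma U_2,\qquad\kappa=1-qL>0.$$
She belongs to $\mathcal P_\gamma$. Along (3.2), define $D$ by $D_0=1$ and
$$dD_u/D_u=-(1-q\Gamma_\gamma)du-q\big(\gamma\Sigma\,dW_u+\theta\sqrt a\,dB_u\big).\tag{3.4}$$

**Lemma 3.3 (Power retirees).** *For the power retiree of level $L$ the following hold.*

*(i) If $\Gamma_\gamma(\xi)<L$, then $\mathcal S(\xi)=\emptyset$.*

*(ii) If every plan starting in state $\xi$ satisfies*
$$I(\tau):=\mathbb E\left[\int_0^\tau\kappa D_udu+\mathbf 1_{\{\tau<\infty\}}D_\tau\right]\ge1,$$
*then $\mathcal S(\xi)=(0,\infty)$.*

Proof: see Appendix A.3.

**Theorem 3.4 (Life tables).** *In case (D), fix $r>0$, $\theta\ge0$ and $\gamma\in(1,\infty]$. Aging favors annuitization in $\mathcal P_\gamma$ if and only if*
$$\xi\longmapsto a(\xi)\Big(\delta(\xi)-\frac{\theta^2}{2\gamma}\Big)\quad\text{is nondecreasing}.\tag{3.5}$$
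*If (3.5) holds, $x^*$ is nonincreasing for every retiree in $\mathcal P_\gamma$. If it fails, there is a power retiree in $\mathcal P_\gamma$ for whom annuitization is optimal at every positive wealth at one age, and at no positive wealth at a later age.*

Proof: see Appendix A.4.

We next take the stochastic form of the Gompertz law:
$$\delta(\xi)=e^\xi,\qquad d\xi_t=\nu\,dt+s\,dW_t,\qquad\nu\ge0,\quad0<s^2\le2r,\tag{3.6}$$
where $\nu$ and $s>0$ are constants. For $1<\gamma<\infty$, put
$$\Delta=\frac{(\gamma+1)s^2}{2}-r-\nu-\frac{\theta^2}{2\gamma}.$$

**Lemma 3.5 (Lognormal index).** *Under (3.6), we have $0<-a'\le a\le e^{-\xi}$, the index $\Gamma^0_\gamma$ is nondecreasing, and*
$$\Gamma_\gamma(\xi)=1+\Delta e^{-\xi}+o(e^{-\xi})\qquad(\xi\to\infty).\tag{3.7}$$
*If $\Delta\le0$, then $\Gamma_\gamma$ is nondecreasing on all of $\mathbb R$.*

Proof: see Appendix A.5.

**Theorem 3.6 (Lognormal mortality).** *Under (3.6), fix $\theta\ge0$ and $1<\gamma<\infty$. Aging favors annuitization in $\mathcal P_\gamma$ if and only if*
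$$\frac{(\gamma+1)s^2}{2}\le r+\nu+\frac{\theta^2}{2\gamma}.\tag{3.8}$$
*If (3.8) holds, $x^*$ is nonincreasing in the force of mortality for every retiree in $\mathcal P_\gamma$. If it fails, then for every sufficiently large $\lambda$ there is a power retiree in $\mathcal P_\gamma$ for whom annuitization is optimal at every positive wealth when $\delta=\lambda$, and at no positive wealth when $\delta>4\lambda$.*

Proof: see Appendix A.6.

## 4 Applications and numerical results

### 4.1 Analytic results

Several standard mortality laws satisfy (3.5) with no bound on risk aversion.

**Corollary 4.1 (Gompertz and related laws).** *In case (D), suppose that $\delta$ is positive, $C^1$ and nondecreasing, and that $1/\delta$ is convex. Then aging favors annuitization in $\mathcal P_\infty$ for all $r>0$ and $\theta\ge0$.*

Proof: see Appendix A.7.

This covers the Gompertz law $Ae^{\nu\xi}$, the logistic law $1/(1+Ae^{-\nu\xi})$ and the Weibull law $A(\xi+\xi_*)^p$, with positive parameters.

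**Remark 4.2 (Increasing mortality is not enough).** Consider the Makeham law $\delta=A+\varepsilon e^{\nu\xi}$ with $A>\theta^2/(2\gamma)$ and $r+A\le\nu$. By Fatou's lemma,
$$\frac1\varepsilon\Big(\frac1{r+A}-a(0)\Big)=\int_0^\infty e^{-(r+A)t}\,\frac{1-e^{-\varepsilon(e^{\nu t}-1)/\nu}}{\varepsilon}\,dt\longrightarrow\infty\qquad(\varepsilon\downarrow0).$$
Equation (2.1) then gives $a'(0)/\varepsilon\to-\infty$, while $\delta'(0)=\varepsilon\nu$. Hence $\Gamma_\gamma'(0)<0$ for small $\varepsilon$, and the reversal in Theorem 3.4 occurs.

The comparison also shows what a model with constant mortality can say about an aging retiree.

**Corollary 4.3 (Constant-mortality bound).** *In case (D), assume (3.5) and fix a retiree in $\mathcal P_\gamma$ and an age $\xi_0$. Consider the model with the same utilities and Sharpe ratio, with $\delta,w,\bar b$ frozen at $\xi_0$, and with interest and discount rate*
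$$r_0=\frac1{a(\xi_0)}-\delta(\xi_0)\ge r.$$
*Its annuitization region is contained in $\mathcal S(\xi_0)$. Its critical wealth is therefore an upper bound for $x^*(\xi_0)$.*

Proof: see Appendix A.8.

### 4.2 Numerical values

Condition (3.8) reads $\gamma\le\gamma^*$, where
$$\gamma^*=\frac{P+\sqrt{P^2+4s^2\theta^2}}{2s^2},\qquad P=2(r+\nu)-s^2.$$
We take the market parameters $r=0.035$ and $\theta=0.3$ of [6], and $\nu=0.1$.

| Mortality volatility $s$ | 0.10 | 0.15 | 0.20 | 0.25 |
|---|---|---|---|---|
| Critical risk aversion $\gamma^*$ | 26.34 | 11.35 | 6.12 | 3.71 |

The benchmark preferences of [6] lie in $\mathcal P_2$, so their annuitization region grows with mortality in all four cases. The counterexamples for $\gamma>\gamma^*$ are constructed at high forces of mortality, and we do not estimate how high these must be.

## 5 Conclusion

With fair pricing and no borrowing against wages, the effect of aging on annuitization can be decided without solving the retiree's problem. For a life table, the exact criterion is the monotonicity of $a(\delta-\theta^2/(2\gamma))$. For lognormal mortality in the range (3.6), it is the inequality (3.8). Labor enters neither criterion, provided that the opportunities to work do not improve with age.

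For other mortality diffusions we have proved only a sufficient condition. Bequests, compulsory annuitization dates, and disagreement between retiree and insurer about mortality or discounting are not covered.

## A Appendix

Throughout, $\mathcal E$ denotes the stochastic exponential. We write $\Gamma,\Gamma^0$ for $\Gamma_\gamma,\Gamma_\gamma^0$, and set controls to zero after $\tau$.

### A.1 Proof of Lemma 3.1

The clock $u(t)=\int_0^tdv/a(\xi_v)$ is finite, strictly increasing and at least $rt$. Let $t(u)$ be its inverse, and put
$$M_t=e^{u(t)-rt-\Lambda_t}a(\xi_t)/a(\xi_0).\tag{A.1}$$
By (2.1), $dM/M=(sa'/a)dW$. The processes
$$\hat B_u=\int_0^{t(u)}a^{-1/2}dB,\qquad W^\circ_u=\int_0^{t(u)}a^{-1/2}dW$$
form a Brownian motion in the time-changed filtration. On the new clock, $M=\mathcal E(-\int\Sigma\,dW^\circ)$ and $0<M\le e^u/(ra(\xi_0))$. Hence $M$ is a martingale.

Change measure with density $M$ on each finite clock interval. Only the law of the continuous process formed by the states, the Brownian motions, the integrated controls and $u\wedge u(\tau)$ matters. We may therefore work on its canonical space, where consistent laws on finite horizons extend to one law on the infinite horizon [16, Section 1.3].

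Under the new law, $\hat B$ and $\hat W=W^\circ+\int\Sigma\,du$ form a Brownian motion. This gives (3.2), without explosion. By (A.1), $e^{rt}/a$ is a constant multiple of $e^{u-\Lambda}/M$. Since $d\Lambda=m\,du$, its relative increment is $(1-m)du+\Sigma\,d\hat W$. The product rule applied to $Z=(e^{-rt}X)(e^{rt}/a)$ gives (3.3), with $\varphi=\sigma\pi/\sqrt a$.

Next, $dt=a\,du$ and $e^{-rt-\Lambda}a=a(\xi_0)e^{-u}M$. Treating positive and negative parts separately, we find that (2.2) equals $a(\xi_0)$ times the expectation in (3.1), with stopping time $u(\tau)$.

Conversely, take a plan for (3.2)–(3.3), and call its mortality Brownian motion $\hat W$. The coefficients of (3.2) are locally Lipschitz, so $(\xi,\hat W)$ has the law just constructed. Thus $\mathcal E(\int\Sigma\,d\hat W)$ has mean one and is a martingale. Under the law that it defines, $\xi$ is the time-changed original diffusion, and so $\int_0^\infty a\,du=\infty$. All the steps can therefore be reversed. ∎

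### A.2 Proof of Theorem 3.2

Fix $z>0$ and $\xi_0\le\tilde\xi_0$. Take a plan $(\tilde c,b,\tilde\varphi,\tau)$ in (3.1) starting from $(z,\tilde\xi_0)$, with states $(\tilde Z,\tilde\xi)$ and Brownian motion $(\tilde B,\tilde W)$. We show that its payoff is at most $F(z,\xi_0)$. A tilde on a coefficient means evaluation at $\tilde\xi_u$.

If $\gamma=\infty$, we are in case (D), and the deterministic solutions of (3.2) satisfy $\xi_u\le\tilde\xi_u$. Keep $b$ and $\tau$. Take $\varphi=|\tilde\varphi|$, $dB=\operatorname{sgn}(\tilde\varphi)d\tilde B$ with $\operatorname{sgn}0=1$, and
$$c=\tilde c+(\tilde m-m)\tilde Z+(w-\tilde w)b+\theta\big(\sqrt a\,|\tilde\varphi|-\sqrt{\tilde a}\,\tilde\varphi\big)\ge\tilde c.$$
Then $Z=\tilde Z$ solves (3.3), and the claim follows. From now on $\gamma<\infty$.

**Step 1: reduction to positive wealth.** Let $U$ be $U_2$ or $U_1(\cdot,b)$, and write $U(c)=g(c^{1-\gamma})$ with $g$ convex and nonincreasing. For $k,y\ge1$, comparison of chord slopes gives
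$$g(ky)\ge g(\tfrac12)-2k\big(g(\tfrac12)-g(y)\big).$$
For other positive $k,y$, use $g(ky)\ge g((k\vee1)(y\vee1))$. It follows that
$$U(\ell c)^-\le C\,(1+U(c)^-)(1+\ell^{1-\gamma}),\qquad\ell>0,\ c\ge0,\tag{A.2}$$
with $C$ independent of $b\in[0,b_0]$.

For $\ell\in(0,1)$, use the controls $(\ell\tilde c,b,\ell\tilde\varphi,\tau)$ from the same initial point. The difference between the resulting wealth and $\ell\tilde Z$ solves a linear equation with initial value $(1-\ell)z$ and nonnegative inflow $(1-\ell)\tilde wb$. It is therefore strictly positive. By (A.2) these plans are admissible. By monotone convergence, the lower limit of their payoffs as $\ell\uparrow1$ is at least the original payoff. We may thus assume that $\tilde Z>0$ at all finite times up to $\tau$.

**Step 2: coupling the mortality states.** Let $\mathcal H$ be the whole $\sigma$-field of the given space. Extend the space by an independent two-dimensional Brownian motion $(B^1,W^1)$. In case (S), put
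$$\rho=\frac{\Sigma\wedge\tilde\Sigma}{\Sigma\vee\tilde\Sigma},\qquad\bar\rho=\sqrt{1-\rho^2}.$$
In case (D), put $\rho=1$ and $\bar\rho=0$. Define
$$dW=\rho\,d\tilde W+\bar\rho\,dW^1,\qquad dW^\perp=\bar\rho\,d\tilde W-\rho\,dW^1,$$
and let $\xi$ solve (3.2) from $\xi_0$, driven by $W$.

We check that this is possible in case (S). Since $\Sigma$ is positive and locally Lipschitz, $\rho$ is locally Lipschitz in $(\xi,\tilde\xi)$, and $\bar\rho$ is locally $\frac12$-Hölder. The system for $(\xi,\tilde\xi)$ has continuous coefficients, so it has a weak solution up to explosion [11, Theorem IV.2.3]. Each component solves (3.2), so there is no explosion.

The component $\tilde\xi$ is pathwise unique. After localization, the difference $Y$ of two solutions for $\xi$ has drift bounded by $C|Y|$ and satisfies $d\langle Y\rangle\le C|Y|du$. Such a process has no local time at zero [14, Lemma IX.3.3]. Tanaka's formula and Gronwall's lemma give $Y=0$. Weak existence and pathwise uniqueness imply strong existence [11, Theorem IV.1.1], so $\xi$ can be constructed on our space.

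Because $\rho=1$ on the diagonal, $Y=\xi-\tilde\xi$ obeys the same two bounds. The same argument applied to $Y^+$ gives $\xi_u\le\tilde\xi_u$ for all $u$.

Now set
$$\eta=\sqrt{(\Sigma^2-\tilde\Sigma^2)^+},\qquad\zeta=\sqrt{(\tilde\Sigma^2-\Sigma^2)^+},\qquad\chi=\theta\sqrt{a-\tilde a}.$$
Checking the cases $\Sigma\ge\tilde\Sigma$ and $\Sigma<\tilde\Sigma$ gives
$$\tilde\Sigma\,d\tilde W+\eta\,dW^1=\Sigma\,dW+\zeta\,dW^\perp.\tag{A.3}$$
The monotonicity of $\Gamma^0$ and $\Gamma$ gives
$$\tilde m-m+\frac{\chi^2}{2\gamma}=\tilde\Gamma^0-\Gamma^0\ge\frac\gamma2\eta^2.\tag{A.4}$$

**Step 3: the wealth ratio.** Put $h=\tilde wb/\tilde Z$ up to $\tau$ and $h=0$ afterwards, and let $H_u=\int_0^uh_vdv$. Define $R_0=1$,
$$\frac{dR}{R}=\Big(\tilde m-m+\frac{\chi^2}\gamma\Big)du+\eta\,dW^1+\frac\chi\gamma dB^1,$$
and
$$K_u=e^{-H_u}R_u+\int_0^uh_ve^{-(H_u-H_v)}\frac{R_u}{R_v}dv.\tag{A.5}$$
Then $K>0$, $K_0=1$ and $dK=K\,dR/R+h(1-K)du$.

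The pair $(B^1,W^1)$ remains a Brownian motion when $\mathcal H$ is revealed at time zero. The relative drift of $R^{1-\gamma}$ is
$$(1-\gamma)\Big(\tilde m-m+\frac{\chi^2}{2\gamma}-\frac\gamma2\eta^2\Big),$$
which is nonpositive by (A.4). In the enlarged filtration, $(R_u/R_v)^{1-\gamma}$, $u\ge v$, is therefore a positive supermartingale starting at one.

Formula (A.5) expresses $K_u$ as an average of the ratios $R_u/R_v$, with $\mathcal H$-measurable weights of total mass one. Since $k\mapsto k^{1-\gamma}$ is convex, every $\mathcal H$-measurable time $T$ satisfies
$$\mathbb E[K_T^{1-\gamma}\mid\mathcal H]\le1\quad\text{on }\{T<\infty\}.\tag{A.6}$$
This applies both to fixed times and to $\tau$.

**Step 4: the imitating plan.** Put $Z=K\tilde Z$. The two factors have zero covariation, so (A.3) gives, up to time $\tau$,
$$dZ=Z[(1-m)du+\Sigma\,dW]+\Big(\tilde wb-K\tilde c+K\tilde\varphi\,\theta\sqrt{\tilde a}+\frac{Z\chi^2}\gamma\Big)du+dN,$$
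where
$$dN=K\tilde\varphi\,d\tilde B+\frac{Z\chi}\gamma dB^1+Z\zeta\,dW^\perp.$$
Let $\varphi=(K^2\tilde\varphi^2+Z^2\chi^2/\gamma^2+Z^2\zeta^2)^{1/2}$ up to $\tau$, and define
$$dB=\mathbf 1_{\{\varphi>0\}}\varphi^{-1}dN+\mathbf 1_{\{\varphi=0\}}d\tilde B.$$
By Lévy's theorem, $(B,W)$ is a two-dimensional Brownian motion in the filtration of Step 2. Since $\theta^2\tilde a+\chi^2=\theta^2a$, the Cauchy–Schwarz inequality gives
$$K\tilde\varphi\,\theta\sqrt{\tilde a}+Z\chi^2/\gamma\le\varphi\,\theta\sqrt a.$$
Hence $Z$ solves (3.3) with consumption
$$c=K\tilde c+(w-\tilde w)b+\varphi\,\theta\sqrt a-K\tilde\varphi\,\theta\sqrt{\tilde a}-Z\chi^2/\gamma\ \ge K\tilde c.$$
Also $b\le\bar b(\tilde\xi)\le\bar b(\xi)$ and $Z>0$. Local integrability of the controls follows from the continuity of $K$ and $Z$. Condition 3 of Definition 2.2 follows from (A.2) and (A.6). So $(c,b,\varphi,\tau)$ is admissible from $(z,\xi_0)$.

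**Step 5: payoffs.** The quantities $\tilde c,b,\tilde Z,\tau$ are $\mathcal H$-measurable. Each utility is a convex nonincreasing function of $c^{1-\gamma}$. Conditional Jensen's inequality and (A.6) give
$$\mathbb E[U_1(c_u,b_u)\mid\mathcal H]\ge U_1(\tilde c_u,b_u)\quad\text{on }\{u<\tau\},$$
$$\mathbb E[U_2(Z_\tau)\mid\mathcal H]\ge U_2(\tilde Z_\tau)\quad\text{on }\{\tau<\infty\}.$$
The new plan is thus at least as good as the given one.

We conclude that $F(z,\xi_0)\ge F(z,\tilde\xi_0)\ge U_2(z)$, which gives $\mathcal S(\xi_0)\subseteq\mathcal S(\tilde\xi_0)$. Both factors in $x^*=a\inf\mathcal S$ are then nonincreasing. ∎

### A.3 Proof of Lemma 3.3

(i) Start from any $z>0$ and use $c=\kappa Z$ and $\varphi=\theta\sqrt a\,Z/\gamma$. By Itô's formula, the drift of $\int_0^ue^{-v}U_1(c_v,0)dv+e^{-u}U_2(Z_u)$ is
$$e^{-u}U_2(Z_u)\big[\kappa-1+(1-\gamma)(1-\kappa-\Gamma)\big]=e^{-u}Z_u^{1-\gamma}(L-\Gamma).$$
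Stop at time one or on leaving a small compact neighborhood of $(z,\xi)$ on which $\Gamma<L$, whichever comes first. The payoff is strictly greater than $U_2(z)$.

(ii) Put
$$Y=\exp\Big(\int(m+\gamma\Sigma^2)du\Big)\,\mathcal E\Big(-\int\gamma\Sigma\,dW-\int\theta\sqrt a\,dB\Big).$$
Itô's formula shows that $D_u=e^{-u}Y_u^q$. It also shows that, for any plan, $e^{-u}Y_uZ_u+\int_0^ue^{-v}Y_vc_vdv$ stopped at $\tau$ is a nonnegative local martingale. Hence
$$\mathbb E\left[\int_0^\tau e^{-u}Y_uc_udu+\mathbf 1_{\{\tau<\infty\}}e^{-\tau}Y_\tau Z_\tau\right]\le z.$$
We have $\kappa D_u=(\kappa^\gamma e^{-u}c_u^{1-\gamma})^{1/\gamma}(e^{-u}Y_uc_u)^q$. The variable $D_\tau$ factors in the same way, with $Z_\tau$ in place of $c_u$ and $1$ in place of $\kappa$. If $J$ is the payoff of the plan in (3.1), Hölder's inequality yields
$$1\le I(\tau)\le\big((1-\gamma)J\big)^{1/\gamma}z^q.$$
This says that $J\le U_2(z)$. ∎

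### A.4 Proof of Theorem 3.4

**Sufficiency.** Put $r_\gamma=r+\theta^2/(2\gamma)$. Equation (2.1) reads $a'=r_\gamma a+\Gamma-1$. Since $a$ is bounded,
$$a(\xi)=\int_0^\infty e^{-r_\gamma t}\big(1-\Gamma(\xi+t)\big)dt.$$
Thus (3.5) makes $a$ nonincreasing, and Theorem 3.2 applies.

**Necessity for $\gamma<\infty$.** Let $\xi_u$ solve (3.2) from age zero. It increases through all ages. Put
$$\bar D(u)=\exp\Big(-\int_0^u(1-q\Gamma(\xi_v))dv\Big).$$
Here $M=1$ in (A.1), so $\exp(-u+\int_0^um\,dv)\le1/(ra(0))$. Since $\Gamma\le m$, we get $\bar D(u)\le Ce^{-u/\gamma}$.

The function $y(u)=\int_0^u\bar D\,dv$ therefore increases to a finite limit $y_\infty$. Define
$$\Phi(y(u))=\int_0^u\Gamma(\xi_v)\bar D(v)dv=\frac{y(u)+\bar D(u)-1}{q}.$$
Then $\Phi$ extends continuously to $[0,y_\infty]$, and $\Phi'(y(u))=\Gamma(\xi_u)$.

Suppose that (3.5) fails, so that $\Phi$ is not convex. Let $(y_1,y_2)$ be a maximal interval on which $\Phi$ exceeds its convex envelope. The envelope is affine there, with some slope $L$, and it agrees with $\Phi$ at both ends. Therefore
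$$\Phi(y)-\Phi(y_1)\ge L(y-y_1)\quad\text{for all }y\in[y_1,y_\infty],\tag{A.7}$$
and $\Phi'<L$ at some point of $(y_1,y_2)$.

Write $y_1=y(u_1)$. Taking $y=y_\infty$ in (A.7) gives $qL\le1-\bar D(u_1)/(y_\infty-y_1)<1$. So the power retiree of level $L$ is defined. By Lemma 3.3(i), her annuitization region is empty at some age greater than $\xi_{u_1}$.

Now start her at age $\xi_{u_1}$. Then $D_u=\bar D_1(u)Q_u$, where $\bar D_1(u)=\bar D(u_1+u)/\bar D(u_1)$ and $Q=\mathcal E(-q\theta\int\sqrt a\,dB)$ is a martingale. For any stopping time $\tau$ and any $n$, (3.4) and (A.7) give
$$\mathbb E\left[\int_0^{\tau\wedge n}\kappa D_udu+D_{\tau\wedge n}\right]=1+q\,\mathbb E\left[Q_n\int_0^{\tau\wedge n}\big(\Gamma(\xi_{u_1+u})-L\big)\bar D_1(u)du\right]\ge1.$$
Hence $I(\tau)\ge1-\mathbb ED_n=1-\bar D_1(n)$. Letting $n\to\infty$ and using Lemma 3.3(ii), we obtain $\mathcal S(\xi_{u_1})=(0,\infty)$.

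**Necessity for $\gamma=\infty$.** If $m$ is not nondecreasing, then neither is $m-\theta^2a/(2\gamma')$ for large finite $\gamma'$. The preceding case gives a counterexample in $\mathcal P_{\gamma'}\subset\mathcal P_\infty$. ∎

### A.5 Proof of Lemma 3.5

Put $\lambda=e^\xi$ and $A_t=\int_0^te^{\nu v+sW_v}dv$, so that $\Lambda_t=\lambda A_t$. For integers $j\ge0$, define
$$a_j(\xi)=\mathbb E_\xi\int_0^\infty e^{-rt}\Lambda_t^je^{-\Lambda_t}dt>0.$$
Then $a_0=a$, and differentiation under the integral gives $a_j'=ja_j-a_{j+1}$. Thus
$$a'=-a_1,\qquad a''=a_2-a_1,\qquad a'''=-a_1+3a_2-a_3.$$

**Moment bounds.** Let $r_*=r+\nu-s^2/2$, which is nonnegative by (3.6). We have
$$\lambda e^{-rt}=\delta(\xi_t)e^{-r_*t}e^{-sW_t-s^2t/2}.$$
Let $\mathbb E^*$ denote expectation when $W$ has drift $-s$. Girsanov's theorem for each $t$, followed by the substitution $y=\Lambda_t$, gives
$$\lambda a_j=\int_0^\infty y^je^{-y}G(y/\lambda)dy,\qquad G(x)=\mathbb E^*\big[e^{-r_*T(x)};\,T(x)<\infty\big],$$
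where $T(x)=\inf\{t:A_t=x\}$. The function $G$ is nonincreasing, with $0\le G\le1$ and $G(0+)=1$. Hence $\lambda a\le1$, and $\lambda a_j\to j!$ as $\lambda\to\infty$. Integration by parts also gives
$$\lambda\big((j+1)a_j-a_{j+1}\big)=\int_0^\infty(y^{j+1}e^{-y})'\,G(y/\lambda)dy\ge0.\tag{A.8}$$
In particular $a_1\le a$, so $m'=\lambda(a-a_1)\ge0$. As $a$ is decreasing, $\Gamma^0$ is nondecreasing.

**Expansion.** By (2.1) and the definition of $\Sigma$,
$$m=1-ra+\nu a'+\tfrac12s^2a'',\qquad\Sigma^2=s^2a_1^2/a.\tag{A.9}$$
The limits $\lambda a_j\to j!$ give $m=1-r_*/\lambda+o(1/\lambda)$ and $\Sigma^2=s^2/\lambda+o(1/\lambda)$. This proves (3.7).

**Monotonicity.** Suppose that $\Delta\le0$. Put $p=a_1/a$ and $d=a''$. By (A.8), $d\le a_1=pa$. Differentiating $\Gamma$ gives
$$\Gamma'=m'+\frac{\theta^2}{2\gamma}a_1-\frac{\gamma s^2}{2}\big(2pd-p^3a\big).$$
This is nonnegative where $d\le0$.

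Where $0<d\le pa$, we use two inequalities. First, differentiating (A.9) and using $3a_2\ge a_3$ and $s^2\le2r$,
$$m'=ra_1+\nu d+\tfrac12s^2(-a_1+3a_2-a_3)\ge(r-\tfrac12s^2)a_1+\nu d\ge r_*d.$$
Second, $2pd-p^3a\le d$. Indeed, $d-2pd+p^3a$ is affine in $d$, and equals $p^3a$ at $d=0$ and $pa(1-p)^2$ at $d=pa$. Together these give
$$\Gamma'\ge\Big(r_*+\frac{\theta^2}{2\gamma}-\frac{\gamma s^2}2\Big)d=-\Delta d\ge0.\qquad∎$$

### A.6 Proof of Theorem 3.6

If $\Delta\le0$, combine Lemma 3.5 with Theorem 3.2.

Suppose that $\Delta>0$. Write $y=e^{-\xi}$, and start from the state $\xi_0$ at which $y=y_0=1/\lambda$. Put
$$L=1+\tfrac12\Delta y_0,\qquad\psi=64\gamma\Delta\,\frac{(y-y_0)^2}{y_0},\qquad O=\{\xi:\psi<1\}.$$
For small $y_0$, the set $O$ is given by $0<y<y_0+\sqrt{y_0/(64\gamma\Delta)}$. So $\sup_Oy\to0$ as $y_0\to0$. By (3.7), for all small $y_0$ we have $\kappa=1-qL\ge1/(2\gamma)$ and, on $O$,
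$$1+\tfrac78\Delta y\le\Gamma\le1+2\Delta y,\qquad1-q\Gamma\ge\frac1{2\gamma}.\tag{A.10}$$
Consider the power retiree of level $L$. If $y<y_0/4$, then $\Gamma<L$, and her annuitization region is empty by Lemma 3.3(i). It remains to prove that $\mathcal S(\xi_0)=(0,\infty)$.

By (3.2) and (3.4), the drift of the process
$$\int_0^u\kappa D_vdv+D_u\big(1-\psi(\xi_u)\big)\tag{A.11}$$
is $D[\kappa\psi+q(\Gamma-L)(1-\psi)-\mathcal A\psi]$, where
$$\mathcal A\psi=(\nu a+\gamma s^2a')\psi'+\tfrac12s^2a\psi''$$
and derivatives are taken in $\xi$. We claim that, for small $y_0$,
$$\kappa\psi+q(\Gamma-L)(1-\psi)\ge\frac{\psi}{4\gamma}+\frac{q\Delta y_0}{8}\quad\text{on }O.\tag{A.12}$$
If $y\ge3y_0/4$, then (A.10) gives $\Gamma-L\ge\Delta y_0/8$, and (A.12) follows once $q\Delta y_0/8\le\kappa/2$. If $y<3y_0/4$, then $\psi\ge4\gamma\Delta y_0$, so $\kappa\psi/2\ge\Delta y_0$. Since $\Gamma-L\ge-\Delta y_0/2$, (A.12) follows again.

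Direct differentiation gives
$$\psi'=-128\gamma\Delta\,\frac{y(y-y_0)}{y_0},\qquad\psi''=128\gamma\Delta\,\frac{y(2y-y_0)}{y_0}.$$
Both are bounded in absolute value by $C(y_0+\psi)$, with $C$ independent of $y_0$. Since $|a'|\le a\le y$, we get $|\mathcal A\psi|\le C'y(y_0+\psi)$. As $\sup_Oy\to0$, (A.12) shows that the drift of (A.11) is nonnegative on $O$ for all small $y_0$.

Let $\vartheta$ be the exit time from $O$. On $\{\vartheta<\infty\}$ we have $\psi(\xi_\vartheta)=1$. The functions $a,\Sigma,\psi'$ are bounded on $O$, so (A.11) stopped at $\vartheta$ is a submartingale starting at one. By (A.10), $\mathbb E[D_n;\,n<\vartheta]\le e^{-n/(2\gamma)}$. For any stopping time $\tau$, optional sampling at $\tau\wedge\vartheta\wedge n$ therefore gives
$$1\le I(\tau)+e^{-n/(2\gamma)}.$$
Let $n\to\infty$ and apply Lemma 3.3(ii). ∎

### A.7 Proof of Corollary 4.1

We add discounting to the tangent-line argument of [8]. Let $T$ be the remaining lifetime at age $\xi$. Then
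$$a=\mathbb E\frac{e^{-rT}}{\delta(\xi+T)},\qquad\mathbb Ee^{-rT}=1-ra,\qquad\mathbb E[Te^{-rT}]\le a.$$
By convexity, $1/\delta(\xi+T)\ge1/\delta-T\delta'/\delta^2$, where $\delta$ and $\delta'\ge0$ on the right are evaluated at $\xi$. Hence
$$\delta a\ge1-ra-a\delta'/\delta.$$
By (2.1), this is $(\delta a)'\ge0$. Apply Theorem 3.4 with $\gamma=\infty$. ∎

### A.8 Proof of Corollary 4.3

Appendix A.4 shows that $a'\le0$, so (2.1) gives $r_0\ge r$. The constant model has annuity price $1/(r_0+\delta(\xi_0))=a(\xi_0)$. By Lemma 3.1, its normalized value $F_0$ is given by (3.1) and (3.3) with all coefficients frozen at $\xi_0$.

In case (D), Appendix A.2 uses the younger retiree's state only through the inequality $\xi_u\le\tilde\xi_u$. It therefore applies with $\xi_u\equiv\xi_0$ and with $\tilde\xi$ the true age process started at $\xi_0$. This gives $F_0(z)\ge F(z,\xi_0)\ge U_2(z)$, and the inclusion of the regions follows. The two annuity prices agree, so the bound on critical wealth follows as well. ∎
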